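\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\defeq}{\stackrel{\smash{\textnormal{\tiny def}}}{=}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\RP{\mathbb{RP}}
\def\S{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cF{\mathcal{F}}
\def\cH{\mathcal{H}}
\def\cL{\mathcal{L}}

\begin{document}

\title{The Numerical Range Detects Rank-One-Avoiding Subspaces\\ of the Largest Possible Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
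\maketitle

\begin{abstract}
Johnston and Pipes gave a numerical range test that can certify that a subspace of real $m\times n$ matrices contains no rank-one matrix. We ask how large a subspace can pass this test. We show that, for each $m$ and all sufficiently large $n$, it can be as large as any subspace without a rank-one matrix. This dimension is governed by vector bundles over real projective space, and it can exceed the limit $(m-1)(n-1)$ of every method that is valid over the complex numbers. We discuss applications to the inertia of positive maps, to linear combinations of $2\times2$ minors, and to immersions of projective spaces.
\end{abstract}

\section{Introduction}\label{sec:intro}

A subspace $\S$ of the real $m\times n$ matrices is called \emph{rank-one-avoiding} if none of its members has rank one. Johnston and Pipes \cite{JP22} found a fast sufficient condition for this property. Write $W$ for the numerical range and $\Gamma$ for the partial transpose, and let
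\[
 W^{1+i}(B)\defeq\big\{c\in\R: c(1+i)\in W(B+iB^\Gamma)\big\}=\big[W^{1+i}_{\min}(B),\,W^{1+i}_{\max}(B)\big].
\]
They proved that $\S$ is rank-one-avoiding whenever the orthogonal projection $P_\S$ onto it satisfies $W^{1+i}_{\max}(P_\S)<1$. When this inequality holds, we say that $\S$ is \emph{detected}.

The test uses only two quadratic forms, and in the experiments of \cite{JP22} it stops detecting random subspaces well before they start to contain rank-one matrices. However, it has the unusual feature of being specific to the real numbers: it can detect a subspace whose complex span does contain a rank-one matrix. This suggests an extremal question. \emph{How large can a detected subspace be?}

We show that, once $n$ is large compared with $m$, the largest detected subspaces are exactly as large as the largest rank-one-avoiding ones. In the same range, the same number turns out to answer each of the following questions:
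\begin{itemize}
 \item How many negative eigenvalues can the Choi matrix of a real positive map have, if its positivity must be certified by the numerical range?
 \item How many positive eigenvalues can a real linear combination of the $2\times2$ minors of an $m\times n$ matrix have, as a quadratic form?
\end{itemize}

The closest earlier result is due to Johnston \cite{Joh13} (see also \cite{JLP19}). A subspace of \emph{complex} matrices with no rank-one matrix has dimension at most $(m-1)(n-1)$ \cite{Par04}, and he showed that the partial transpose criterion certifies a subspace of that dimension. The real case is different in kind. A real rank-one-avoiding subspace of codimension $r$ is the kernel of a nonsingular bilinear map $\R^m\times\R^n\to\R^r$. Such maps have a long history in topology \cite{Mil67,Lam67,Lam79}, \cite[Chapter~12]{Sha00}, and the subspaces also appear, along with combinations of minors, in the study of microstructure \cite{BFJK94}. That literature supplies the upper bound that we use and many constructions. To our knowledge, it was not known that the bound can in general be reached with a quadratic certificate of any kind, even one found by the full semidefinite program considered in \cite{JP22}.

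Our proof does not require knowing the value of the optimal dimension. We start from an arbitrary vector bundle and build a detected subspace out of it. The construction borrows the localization mechanism of Witten's deformed de Rham operator \cite{Wit82}, and the use of quasicentral approximate units along a homotopy \cite{Arv77,CH90,Voi91}. Witten's operator itself does not satisfy the inequality that we need, and the main new step is a modification of it that does.

\subsection{Organization of Paper}

Section~\ref{sec:prelim} translates the test into a condition on matrix pencils. Section~\ref{sec:main} states our two main results, derives the first from the second, and compares them with known methods. Applications are given in Section~\ref{sec:apps}. The second main result is proved in two stages: Section~\ref{sec:infinite} constructs a suitable pencil of operators on a Hilbert space, and Section~\ref{sec:finite} cuts it down to a pencil of matrices.

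\section{Subspaces, Pencils, and Vector Bundles}\label{sec:prelim}

Throughout, $m\ge2$. We write $M_{m,n}$ for the real $m\times n$ matrices and $M_n=M_{n,n}$. We identify $M_{m,n}$ with $\R^m\otimes\R^n$, so a matrix $z$ is the list $(z_1,\ldots,z_m)$ of its rows. The partial transpose of a symmetric block matrix $B=[B_{jk}]\in M_m\otimes M_n$ is $B^\Gamma=[B_{kj}]$, whichever factor is transposed. If $c\in W^{1+i}(B)$ then $c=u^*Bu=u^*B^\Gamma u$ for some unit vector $u$, so
\begin{equation}\label{eq:mid}
 \lambda_{\min}\big(\tfrac12(B+B^\Gamma)\big)\le W^{1+i}_{\min}(B)\le W^{1+i}_{\max}(B)\le\lambda_{\max}\big(\tfrac12(B+B^\Gamma)\big).
\end{equation}

A \emph{pencil} is a tuple $A=(A_1,\ldots,A_m)$ of bounded operators $\cH_-\to\cH_+$ between real Hilbert spaces. For $x\in\R^m$ we write $A(x)=\sum_jx_jA_j$. We call $A$ \emph{good} if both of the operators
\[
 G_A\defeq\sum_{j=1}^mA_jA_j^*\quad\text{and}\quad H_A\defeq\big[A_j^*G_A^{-1}A_k+A_k^*G_A^{-1}A_j\big]_{j,k=1}^m
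\]
are positive and invertible. A direct sum of two pencils is good exactly when both summands are.

\begin{lemma}\label{lem:good}
Let $A$ be a good pencil of $r\times n$ matrices. Then $\S=\{z\in M_{m,n}:\sum_jA_jz_j=0\}$ has dimension $mn-r$ and is detected. In fact,
\[
 W^{1+i}_{\max}(P_\S)\le\lambda_{\max}\big(\tfrac12(P_\S+P_\S^\Gamma)\big)=1-\tfrac12\lambda_{\min}(H_A).
\]
\end{lemma}

\begin{proof}
Since $G_A$ is invertible, the matrix $[A_1\ \cdots\ A_m]$ has rank $r$, and $I-P_\S=[A_j^TG_A^{-1}A_k]$. Thus $P_\S+P_\S^\Gamma=2I-H_A$, and Inequality~\eqref{eq:mid} applies.
\end{proof}

If $A$ is good then $A(x)$ is bounded below for $x\neq0$, because $\langle x\otimes u,H_A(x\otimes u)\rangle=2\|G_A^{-1/2}A(x)u\|^2$. The projection onto $\ker A(x)^*$ is therefore norm-continuous in $x$ and in $A$. When these kernels are finite-dimensional, they form a vector bundle $\coker(A)$ over $\RP^{m-1}$. Its isomorphism class is constant along any norm-continuous path of good pencils.

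Let $L$ be the tautological line bundle over $\RP^{m-1}$, and let $nL$ be the sum of $n$ copies of it. Let $d_m=2^f$, where $f$ counts the integers $1\le j\le m-1$ with $j\equiv0,1,2,4\pmod 8$. We need two classical facts.
\begin{itemize}
 \item (Hurwitz and Radon; see \cite{Sha00}.) There are $A_1,\ldots,A_m\in M_{d_m}$ with $A_j^TA_k+A_k^TA_j=2\delta_{jk}I$. This pencil is good, with $G_A=mI$ and $H_A=\frac2mI$, and it shows that $d_mL$ is trivial.
 \item (Adams \cite[Theorem~7.4]{Ada62}.) The group of stable classes of real vector bundles over $\RP^{m-1}$ is cyclic of order $d_m$, and is generated by $L$.
\end{itemize}
Finally, define
\[
 g(m,n)\defeq\min\big\{\operatorname{rank}(E): E\text{ is a real vector bundle over }\RP^{m-1}\text{ with }E\oplus nL\text{ stably trivial}\big\}.
\]
This is the \emph{geometric dimension} of $-nL$. It lies between $0$ and $m-1$, and it depends on $n$ only modulo $d_m$. Computing it is a form of the generalized vector field problem (see \cite{BDM06}, for example).

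\section{Main Results}\label{sec:main}

Our first result answers the question from the introduction. Its first part is classical, and is included to show that the second part is optimal.

\begin{theorem}\label{thm:main}
Let $m\ge2$.
\begin{enumerate}
 \item[(a)] Every rank-one-avoiding subspace of $M_{m,n}$ has dimension at most $(m-1)n-g(m,n)$.
 \item[(b)] There are $n_0$ and $\varepsilon>0$, depending only on $m$, such that for every $n\ge n_0$ some subspace $\S\subseteq M_{m,n}$ of dimension exactly $(m-1)n-g(m,n)$ satisfies
 \[
  W^{1+i}_{\max}(P_\S)\le\lambda_{\max}\big(\tfrac12(P_\S+P_\S^\Gamma)\big)\le1-\varepsilon.
 \]
\end{enumerate}
\end{theorem}

It follows from our second result, which says that passing the test places no restriction at all on the bundle attached to a subspace. We prove it in Sections~\ref{sec:infinite} and~\ref{sec:finite}.

\begin{theorem}\label{thm:bundle}
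Every real vector bundle over $\RP^{m-1}$ is isomorphic to $\coker(A)$ for some good pencil $A$ of matrices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write a rank-one-avoiding subspace of codimension $r$ as $\{z:\sum_jA_jz_j=0\}$ with $A_j\in M_{r,n}$. Then $A(x)$ is injective for $x\neq0$, so $x\otimes u\mapsto A(x)u$ embeds $nL$ in the trivial bundle of rank $r$. The orthogonal complement has rank $r-n$, so $r-n\ge g(m,n)$. This is (a).

For (b), it suffices to treat each residue class of $n$ modulo $d_m$ separately. Choose $E$ of rank $g=g(m,n)$ with $E\oplus nL$ stably trivial. Theorem~\ref{thm:bundle} gives a good pencil of $(n_1+g)\times n_1$ matrices with cokernel $E$, for some $n_1$. As above, $E\oplus n_1L$ is trivial, so Adams' theorem gives $n_1\equiv n\pmod{d_m}$. Taking direct sums with copies of the Hurwitz--Radon pencil gives good pencils of size $(n+g)\times n$ for all $n\ge n_1$ in this residue class, with $\lambda_{\min}(H_A)$ bounded away from zero. Lemma~\ref{lem:good} completes the proof.
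\end{proof}

\subsection{Comparison with Known Methods}

A certificate that also excludes complex rank-one matrices cannot apply above dimension $(m-1)(n-1)$. This includes the eigenvalue bound $\lambda_{\max}(P_\S^\Gamma)<1$, the criterion used in \cite{Joh13}, and every level of the linear-algebraic hierarchy of \cite{JLV22} (see also \cite{DWW25}). Theorem~\ref{thm:main} goes past that limit by $m-1-g(m,n)$ dimensions, and no sound test can go further. In particular, for $n\ge n_0$, replacing the numerical range by a semidefinite program does not increase the largest certifiable dimension.

\begin{example}
Let $\S\subset M_3$ consist of the symmetric matrices of trace zero. If $F\in M_3\otimes M_3$ is the swap matrix, then $P_\S=\frac12(I+F)-\frac13F^\Gamma$, so
\[
 \tfrac12(P_\S+P_\S^\Gamma)=\tfrac12I+\tfrac1{12}(F+F^\Gamma).
\]
The largest eigenvalue of this matrix is $5/6$, so $\S$ is detected. Its dimension is $5$, which is optimal since $g(3,3)=1$, while the complex limit is $4$. For comparison, the frequency with which random $5$-dimensional subspaces of $M_3$ were detected in \cite{JP22} rounds to $0.00$.
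\end{example}

\begin{remark}
Theorem~\ref{thm:main}(b) needs some lower bound on $n$. Gitler and Lam \cite{GL69} showed that $g(28,13)\le19$, but that there is no nonsingular bilinear map $\R^{28}\times\R^{13}\to\R^{32}$. Our proof gives no explicit value of $n_0$, and we do not know whether the largest detected and largest rank-one-avoiding subspaces have the same dimension for \emph{every} $n$. We also stress that the point of part (b) is the certificate. We make no claim of novelty for the bare existence of rank-one-avoiding subspaces of this dimension.
\end{remark}

\section{Some Applications}\label{sec:apps}

\subsection{Application to Positive Maps and Combinations of Minors}

A transpose-preserving linear map $\Phi:M_m\to M_n$ is positive exactly when its symmetric Choi matrix $C_\Phi$ is non-negative on real product vectors, and $W^{1+i}_{\min}(C_\Phi)\ge0$ is sufficient for this \cite{JP22}. Also, the symmetric matrices $Y\in M_m\otimes M_n$ with $Y^\Gamma=-Y$ are exactly those whose quadratic form is a linear combination of $2\times2$ minors.

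\begin{corollary}\label{cor:inertia}
If $n\ge n_0(m)$, then each of the following quantities has maximum value $(m-1)n-g(m,n)$:
\begin{enumerate}
 \item[(a)] the number of negative eigenvalues of $C_\Phi$, over transpose-preserving positive maps $\Phi:M_m\to M_n$;
 \item[(b)] the same number, over only those maps with $W^{1+i}_{\min}(C_\Phi)\ge0$;
 \item[(c)] the number of positive eigenvalues of a symmetric $Y\in M_m\otimes M_n$ with $Y^\Gamma=-Y$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case the corresponding eigenvectors span a rank-one-avoiding subspace, which gives the upper bound. Now take $\S$ and $\varepsilon$ from Theorem~\ref{thm:main}. The matrix $C_\Phi=(1-\varepsilon)I-P_\S$ is negative definite on $\S$, and $W^{1+i}_{\min}(C_\Phi)\ge0$ by Inequality~\eqref{eq:mid}. The matrix $Y=P_\S-P_\S^\Gamma$ satisfies $z^TYz=2-z^T(P_\S+P_\S^\Gamma)z\ge2\varepsilon$ for every unit vector $z\in\S$.
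\end{proof}

\subsection{Application to Immersions of Projective Spaces}

The reach of the test determines the immersion dimension of every real projective space.

\begin{corollary}
Let $k\ge1$. Then $\RP^{m-1}$ immerses in $\R^{m-1+k}$ if and only if, for some $n\equiv m\pmod{d_m}$, there is a detected subspace of $M_{m,n}$ of dimension at least $(m-1)n-k$.
\end{corollary}

\begin{proof}
The tangent bundle of $\RP^{m-1}$ is stably equivalent to $mL$. By Hirsch's theorem \cite{Hir59}, a closed manifold immerses with codimension $k\ge1$ exactly when its tangent bundle has a stable inverse of rank $k$. The immersion thus exists exactly when $g(m,m)\le k$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{A Good Pencil of Operators}\label{sec:infinite}

For the rest of the paper, fix a real vector bundle $E$ of rank $p$ over $\RP^{m-1}$. By Adams' theorem and the triviality of $d_mL$, the bundle $E\oplus qL$ is trivial for some $q\ge1$. The inclusion of $qL$ gives an odd map $\Theta:S^{m-1}\to M_{p+q,q}$ whose values are injective. After smoothing and taking polar parts, we may assume that $\Theta$ is smooth and that
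\[
 \Theta(-x)=-\Theta(x),\qquad \Theta(x)^T\Theta(x)=I,\qquad E_x=\ker\Theta(x)^T.
\]
We will build an operator $\cD(x)$ on functions of an auxiliary variable $t\in\R^m$. It will be linear in $x$, and its kernel will concentrate at $t=\pm x$. This lets us use the nonlinear function $\Theta(t)$ in place of $\Theta(x)$.

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The following lemma is the source of the positivity in our construction.

\begin{lemma}\label{lem:profile}
For each $0<\delta<1$ there is a smooth even function $\alpha:\R\to[1,\infty)$, constant outside a bounded interval, such that $\beta(\xi)=\int_0^\xi\alpha^{-1}$ satisfies
\[
 \beta^2-\tfrac14(\alpha')^2+\tfrac12\alpha\alpha''\ge1-\delta.
\]
\end{lemma}

\begin{proof}
Let $b(\eta)=(1-\delta)\eta\chi(\eta/K)$. On $|\eta|\le K$ we have $\eta^2-b^2+db/d\eta\ge1-\delta$. If $K$ is large then the same holds on $|\eta|\ge K$, where $\eta^2-b^2\ge\delta K^2$ and $db/d\eta\ge-2\|\chi'\|_\infty$. Define $\xi(\eta)$ and $\alpha$ by
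\[
 \xi(0)=0,\qquad \frac{d\xi}{d\eta}=\alpha(\xi)=\exp\Big(2\int_0^\eta b\Big).
\]
Then $\beta=\eta$, $\alpha'=2b$, and $\alpha\alpha''=2\,db/d\eta$, which gives the inequality. The other properties hold because $b$ is odd, compactly supported, and non-negative on $[0,\infty)$.
\end{proof}

\subsection{The Construction}

We use the standard semiclassical calculus \cite[Chapters~4 and~8]{Zwo12}, with a small parameter $h>0$. A \emph{symbol} is a smooth matrix-valued function $X(t,\xi)$ on $\R^m\times\R^m$ that is bounded along with each of its derivatives, uniformly in $h$. Let $\Op(X)$ be its Weyl quantization on $L^2(\R^m)$, and let $\Psi$ be the algebra of all such operators. A function of $t$ is quantized to a multiplication operator, and a function $f(\xi)$ to the Fourier multiplier $f(-ih\nabla_t)$. Write $\partial_a=\partial/\partial\xi_a$. We need only the following facts.
\begin{enumerate}
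 \item[(P1)] Operators in $\Psi$ are bounded uniformly in $h$. We have $\Op(X)^*=\Op(X^*)$ and $\Op(X)\Op(Y)\in\Op(XY)+h\Psi$. If $X^{-1}$ is bounded, then $\Op(X)^{-1}\in\Op(X^{-1})+h\Psi$ for small $h$.
 \item[(P2)] If $f(t)$ is a scalar symbol, then $[f,\Op(X)]\in ih\sum_a\Op(\partial_aX)\,\partial f/\partial t_a+h^2\Psi$. If $f$ is affine, the same formula holds with no remainder.
 \item[(P3)] If $X\succeq cI$ with $c>0$, then $\Op(X)\succeq\frac c2I$ for small $h$.
\end{enumerate}
The operator $\cD(x)$ has three ingredients.

\medskip\noindent\textbf{Functions of $\xi$.} Take $\alpha$ and $\beta$ from Lemma~\ref{lem:profile} with $\delta=1/(2m)$. For a large constant $R$ to be chosen below, let $\tilde\beta(\xi)=\int_0^\xi\chi(u/R)\alpha(u)^{-1}du$. For $s\in[0,1]$, $\xi\in\R^m$, and $1\le a\le m$, put $\omega=s(1-\chi(|\xi|/R))$ and
\[
 \alpha_a(\xi)=(1-\omega)\alpha(\xi_a)+\omega,\qquad \beta_a(\xi)=(1-\omega)\tilde\beta(\xi_a)+\omega R\xi_a/|\xi|.
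\]
We will compute the cokernel when $s=0$ and pass to matrices when $s=1$. The $\alpha_a$ are even and at least $1$, and the $\beta_a$ are odd. They also have the following properties.
\begin{enumerate}
 \item[(F1)] If $|\xi|\le R$ then $\alpha_a=\alpha(\xi_a)$ and $\beta_a=\beta(\xi_a)$.
 \item[(F2)] The $\alpha_a$, their first two derivatives, and the first derivatives of the $\beta_a$ are bounded independently of $R\ge1$ and $s$.
 \item[(F3)] If $|\xi|\ge R$ then $\sum_a\beta_a^2\ge R^2/(m\|\alpha\|_\infty^2)$.
\end{enumerate}
For (F3), choose $a$ with $|\xi_a|\ge|\xi|/\sqrt m$ and note that the two terms of $\beta_a$ have the same sign.

\medskip\noindent\textbf{Functions of $t$.} Let $\psi(t)=1-\chi(4|t|)$ and $\rho(t)=\int_0^{|t|}\chi(u/2)\,du$. Thus $\psi$ vanishes near $0$ and equals $1$ for $|t|\ge1/2$, while $\rho=|t|$ for $|t|\le2$. With $\hat t=t/|t|$, define the smooth odd vector fields $\nu=\psi\hat t$ and $\tau=\rho\hat t$. For $x\in\R^m$, define the following functions of $t$:
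\[
 \ell_0(x)=h\langle x,\nu\rangle,\qquad \ell_a(x)=x_a-\langle x,\nu\rangle\tau_a\quad(1\le a\le m).
\]

\noindent\textbf{Matrices.} Let $V=\Lambda(\C^m)\otimes(\C^{p+q}\oplus\C^q)$. On the exterior algebra $\Lambda(\C^m)$, let $\deg$ be the degree operator and let $w_a$ be exterior multiplication by the standard basis vector $e_a$. The $2m$ matrices $c_a=w_a+w_a^*$ and $\hat c_a=i(w_a^*-w_a)$ are anticommuting Hermitian involutions, and
\[
 \sigma_a\defeq-ic_a\hat c_a=2w_aw_a^*-I,\qquad\text{so}\qquad\sum_a\sigma_a=2\deg-m.
\]
Also set
\[
 \Omega(t)=\psi(t)\,(-1)^{\deg}\otimes\begin{bmatrix}0&\Theta(\hat t)\\ \Theta(\hat t)^T&0\end{bmatrix},\qquad \gamma=(-1)^{\deg}\otimes\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
These anticommute with each other and with every $c_a$ and $\hat c_a$. Let $V_\pm$ be the $\pm1$ eigenspaces of $\gamma$.

\medskip
We now combine the ingredients. Writing $\{X,Y\}=XY+YX$, define
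\[
 \theta_0=\sum_{a=1}^m\beta_a\hat c_a+\Omega,\qquad\theta_a=\alpha_ac_a\quad(1\le a\le m),\qquad \cD(x)\defeq\frac12\sum_{a=0}^m\big\{\Op(\theta_a),\ell_a(x)\big\},
\]
and $\cD_j=\cD(e_j)$. The operator $\cD(x)$ is self-adjoint on $L^2(\R^m;V)$ and anticommutes with $\gamma$. By the parities of its ingredients, it commutes with complex conjugation and with the reflection $t\mapsto-t$. It thus interchanges the real Hilbert spaces
\[
 \cH_\pm\defeq\big\{u\in L^2(\R^m;V_\pm): u\text{ is real and even}\big\}.
\]

Let $N=\sum_j\cD_j^2$. Modulo $h\Psi$, it has the scalar symbol $\sum_{a,j\ge1}\alpha_a^2\ell_a(e_j)^2\ge\|I-\tau\nu^T\|_{\textup F}^2\ge1$. For small $h$ it is therefore invertible, and by (P1) the operator $G=\sum_j\cD_jN^{-1}\cD_j$ and its inverse both belong to $I+h\Psi$. Our pencil is
\begin{equation}\label{eq:pencil}
 A_j\defeq\cD_jN^{-1/2}:\cH_-\to\cH_+,\qquad\text{for which}\qquad G_A=G|_{\cH_+}.
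\end{equation}

\subsection{Positivity}

From now on, implied constants are independent of $h$, $s$, and the unit vector $x$.

\begin{lemma}\label{lem:positive}
There is a choice of $R$ such that, for all small $h$ and all $s\in[0,1]$, the pencil~\eqref{eq:pencil} is good. Furthermore, for unit vectors $x$,
\begin{align}
 \|\cD(x)u\|&\gtrsim h\|u\|&&\text{if }u\in\cH_-,\label{eq:gap}\\
 \|\ell_a(x)u\|&\lesssim h\|u\|&&\text{if }\cD(x)u=0\text{ and }0\le a\le m.\label{eq:local}
\end{align}
\end{lemma}

\begin{proof}
\textbf{Step 1: Commutation rules.} Let $\cL$ be the set of families $x\mapsto\sum_{a=0}^mX_a\ell_a(x)$ with $X_a\in\Psi$ independent of $x$. The definitions give
\begin{equation}\label{eq:ids}
 hx_a=h\ell_a(x)+\tau_a\ell_0(x)\qquad\text{and}\qquad(1-\psi\rho)\,\ell_0(x)=h\sum_{a=1}^m\nu_a\ell_a(x).
\end{equation}
The first identity shows that $hx_a\in\cL$. The function $1-\psi\rho$ equals $1-|t|$ near the unit sphere and is bounded away from zero elsewhere. The second identity thus shows that
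\begin{equation}\label{eq:offsphere}
 f\ell_0\in h\cL\quad\text{for every scalar symbol }f(t)\text{ that vanishes on the unit sphere.}
\end{equation}
For $a,b\ge1$, the first identity also gives
\[
 h\frac{\partial\ell_a}{\partial t_b}=-\frac{\partial\tau_a}{\partial t_b}\ell_0-\tau_a\Big\langle hx,\frac{\partial\nu}{\partial t_b}\Big\rangle\in-\Big(\frac{\partial\tau_a}{\partial t_b}+\tau_a\Big\langle\tau,\frac{\partial\nu}{\partial t_b}\Big\rangle\Big)\ell_0+h\cL.
\]
The expression in parentheses equals $\delta_{ab}$ on the unit sphere. By (P2) and~\eqref{eq:offsphere}, we conclude that
\begin{equation}\label{eq:rule}
 [\ell_a,\Op(X)]\in-i\Op(\partial_aX)\,\ell_0+h\cL.
\end{equation}
This also holds for $a=0$ with the convention $\partial_0=0$, since $[\ell_0,\Op(X)]\in\sum_jh^2x_j\Psi\subseteq h\cL$. In particular, $\cL$ is closed under adjoints and under multiplication by $\Psi$ on either side. Its members can thus equally well be written as $\sum_a\ell_a(x)X_a$.

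Let $\cB$ be the set of families $\sum_{a,b=0}^m\ell_a(x)X_{ab}\ell_b(y)$ with $X_{ab}\in\Psi$, and write $\equiv$ for equality modulo $h\cB$. If $K,K'\in\cL$ then $K(x)K'(y)\in\cB$. We also have $K'(y)K(x)\in\cB$, because $X'\ell_b(y)\ell_a(x)X=(X'\ell_a(x))(\ell_b(y)X)$. Omitting $\Op$ from the notation, repeated use of~\eqref{eq:rule} gives
\begin{equation}\label{eq:swap}
\begin{split}
 \ell_a(y)X\ell_b(x)\equiv{}&\ell_b(x)X\ell_a(y)+i\ell_0(x)(\partial_bX)\ell_a(y)\\
 &-i\ell_b(x)(\partial_aX)\ell_0(y)+\ell_0(x)(\partial_a\partial_bX)\ell_0(y).
\end{split}
\end{equation}

\textbf{Step 2: The symmetrized product.} Let $\kappa=\frac12\sum_{a\ge1}\partial_a\theta_a$. Put $\vartheta_0=\theta_0-i\kappa$, and $\vartheta_a=\theta_a$ for $a\ge1$. By~\eqref{eq:rule} we have $\cD\in\sum_a\vartheta_a\ell_a+h\cL$. Since $\cD(x)$ is self-adjoint, this implies
\[
 \cD(x)\cD(y)\equiv\sum_{a,b=0}^m\ell_a(x)X_{ab}\ell_b(y),\qquad\text{where }X_{ab}=\vartheta_a^*\vartheta_b.
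\]
Now interchange $x$ and $y$, apply~\eqref{eq:swap}, and average. Since $G^{-1}\in I+h\Psi$, we obtain
\begin{equation}\label{eq:sigma}
 \tfrac12\big(\cD(x)G^{-1}\cD(y)+\cD(y)G^{-1}\cD(x)\big)\equiv\tfrac12\{\cD(x),\cD(y)\}\equiv\sum_{a,b=0}^m\ell_a(x)\Sigma_{ab}\ell_b(y).
\end{equation}
Here, with $a$ and $b$ now running from $1$ to $m$,
\begin{gather*}
 \Sigma_{ab}=\tfrac12(X_{ab}+X_{ba}),\qquad \Sigma_{a0}=\Sigma_{0a}^*=\tfrac12\Big(X_{a0}+X_{0a}-i\sum_b\partial_bX_{ba}\Big),\\
 \Sigma_{00}=X_{00}+\tfrac i2\sum_a\partial_a(X_{0a}-X_{a0})+\tfrac12\sum_{a,b}\partial_a\partial_bX_{ab}.
\end{gather*}
The symbols $\theta_0,\ldots,\theta_m$ anticommute, and we have
\[
 X_{00}=\theta_0^2+\kappa^2+i[\kappa,\theta_0],\qquad X_{0a}-X_{a0}=[\theta_0,\theta_a]+i\{\kappa,\theta_a\},\qquad\{\kappa,\theta_a\}=\alpha_a\partial_a\alpha_a.
\]
The two terms involving $[\kappa,\theta_0]$ in $\Sigma_{00}$ cancel, and we are left with
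\begin{gather*}
 \Sigma_{ab}=\delta_{ab}\alpha_a^2,\qquad\Sigma_{a0}=-\tfrac i2\Big(\alpha_a\partial_a\alpha_a+\sum_b\alpha_b(\partial_b\alpha_a)c_bc_a\Big),\\
 \Sigma_{00}=\Omega^2+\sum_a\Big(\beta_a^2+\tfrac34(\partial_a\alpha_a)^2+\tfrac12\alpha_a\partial_a^2\alpha_a\Big)-i\sum_{a,b}\alpha_a(\partial_a\beta_b)c_a\hat c_b.
\end{gather*}
By~\eqref{eq:offsphere}, we may add $1-\psi^2$ to $\Sigma_{00}$ without affecting~\eqref{eq:sigma}, and we do so.

\textbf{Step 3: The Schur complement.} Every entry of $\Sigma$ commutes with $\gamma$. We claim that
\[
 U\defeq\Sigma_{00}-\sum_{a=1}^m\alpha_a^{-2}\Sigma_{a0}^*\Sigma_{a0}\succeq\tfrac12I\quad\text{on }V_-.
\]
By (F2), $U$ differs from $\sum_a\beta_a^2$ by a matrix that is bounded independently of $R$ and $s$. By (F3), we can thus fix $R$ so that the claim holds for $|\xi|\ge R$. For $|\xi|<R$, property (F1) gives $\Sigma_{a0}=-i(\alpha\alpha')(\xi_a)$ and $\alpha_a\partial_a\beta_b=\delta_{ab}$. Lemma~\ref{lem:profile} then yields
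\begin{equation}\label{eq:key}
\begin{split}
 U&=\Omega^2+1-\psi^2+\sum_a\Big(\sigma_a+\big(\beta^2-\tfrac14(\alpha')^2+\tfrac12\alpha\alpha''\big)(\xi_a)\Big)\\
 &\succeq\big(\Omega^2+1-\psi^2\big)+2\deg-\tfrac12.
\end{split}
\end{equation}
Now $V_-=(\Lambda^{\mathrm{odd}}\otimes\C^{p+q})\oplus(\Lambda^{\mathrm{even}}\otimes\C^q)$. On the first summand $2\deg\succeq2I$, and on the second $\Omega^2+1-\psi^2=I$. This proves the claim. Since $\Sigma$ is bounded and $\alpha_a\ge1$, it follows that $\Sigma$ is uniformly positive definite on $V_-^{m+1}$.

\textbf{Step 4: Conclusion.} Given $z\in\cH_-^m$, let $\zeta_a=\sum_j\ell_a(e_j)z_j$ for $0\le a\le m$. By~\eqref{eq:ids} we have $hz_a=h\zeta_a+\tau_a\zeta_0$. Thus~\eqref{eq:sigma} and (P3) give, for small $h$,
\[
 \frac12\sum_{j,k}\big\langle z_j,(\cD_jG^{-1}\cD_k+\cD_kG^{-1}\cD_j)z_k\big\rangle=\langle\zeta,\Op(\Sigma)\zeta\rangle+O(h)\|\zeta\|^2\gtrsim\|\zeta\|^2\gtrsim h^2\|z\|^2.
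\]
Replacing each $z_j$ by $N^{-1/2}z_j$ shows that $A$ is good, and taking $z=x\otimes u$ gives~\eqref{eq:gap}.

Finally, let $u$ be a unit vector with $\cD(x)u=0$, and put $Z^2=\sum_{a\ge1}\|\ell_a(x)u\|^2$. We have $\|\ell_0(x)u\|\le h$. Equation~\eqref{eq:sigma} with $y=x$, together with $\alpha_a\ge1$, gives $0\ge\frac12Z^2-O(h)Z-O(h^2)$. This proves~\eqref{eq:local}.
\end{proof}

\begin{remark}
Witten's operator corresponds to $\alpha=1$. With that choice, the sum in~\eqref{eq:key} would be $|\xi|^2+2\deg-m$, which is negative on $1$-forms at $\xi=0$ as soon as $m\ge3$. The role of Lemma~\ref{lem:profile} is to cancel almost all of the term $-m$.
\end{remark}

\subsection{The Cokernel Bundle}

\begin{lemma}\label{lem:coker}
For all small $h$ and all $s\in[0,1]$, the pencil~\eqref{eq:pencil} has $\coker(A)\cong E$.
\end{lemma}

\begin{proof}
The pencil is good for every $s$ and is norm-continuous in $s$, so we may take $s=0$. Fix a unit vector $x$, and let $\Pi_x$ be the projection onto the kernel of $\cD(x)$ in $\cH_+\oplus\cH_-$. By~\eqref{eq:gap}, this kernel lies in $\cH_+$ and so equals $\ker A(x)^*$. Since an operator and its adjoint have the same non-zero singular values,~\eqref{eq:gap} also gives
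\begin{equation}\label{eq:gap2}
 \|\cD(x)u\|\gtrsim h\|u-\Pi_xu\|\quad\text{for all }u\in\cH_+.
\end{equation}

\textbf{Step 1: A model operator.} Near $t=x$, we compare $\cD(x)$ with
\[
 \cD^\flat(x)=\frac12\sum_{a=1}^m\big\{\Op(\theta_a),x_a-t_a\big\}+h\sum_{a=1}^m\Op(\beta_a)\hat c_a+h\Omega(x).
\]
Substitute $t=x+hy$ and take the Fourier transform in $y$. This turns $\cD^\flat(x)$ into $h(\sum_aQ_a+\Omega(x))$, where $Q_a=-ic_a\alpha^{1/2}\partial_a\alpha^{1/2}+\tilde\beta\hat c_a$ acts in the variable $\xi_a$. These $m+1$ summands anticommute, so the square of their sum is $\sum_aQ_a^2+\Omega(x)^2$.

Multiplying functions by $\alpha^{1/2}$ and changing variable to $\eta=\beta(\xi_a)$ is unitary, and it turns $\alpha^{1/2}\partial_a\alpha^{1/2}$ into $d/d\eta$. With $T=d/d\eta+\tilde\beta$, we get $Q_a=-i(w_aT-w_a^*T^*)$. Thus $Q_a^2$ equals $T^*T$ where $\sigma_a=-1$, and $TT^*$ where $\sigma_a=1$. Both are Schr\"odinger operators whose potential is a positive constant outside a bounded interval, so $0$ is not in their essential spectrum. The kernel of $T$ is spanned by $\exp(-\int\tilde\beta\,d\eta)$, and that of $T^*$ is zero.

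It follows that the kernel of $\cD^\flat(x)$ consists of the functions $\phi_xv$, where $v$ lies in the complexification of $E_x$, placed in exterior degree zero, and
\[
 \phi_x(t)=h^{-m/2}\phi\big((t-x)/h\big)
\]
for a fixed real even Schwartz function $\phi$ of norm one. It also follows that, whenever $u$ and $|t|u$ are in $L^2$,
\begin{equation}\label{eq:flatgap}
 \|\cD^\flat(x)u\|\gtrsim h\operatorname{dist}\big(u,\ker\cD^\flat(x)\big).
\end{equation}

For $a\ge1$, the function $\ell_a(x)-(x_a-t_a)$ has bounded second derivatives, and near $t=x$ it equals $t_a(1-\langle x,\hat t\rangle)$. It is therefore $O(|t-x|^2)$, with gradient $O(|t-x|)$. Also, $\ell_0(x)/h-1$ and $\Omega(t)-\Omega(x)$ are $O(|t-x|)$. Using (P2) to move these functions to the right, we obtain
\begin{equation}\label{eq:compare}
 \big\|(\cD(x)-\cD^\flat(x))u\big\|\lesssim\big\|(h^2+|t-x|^2)u\big\|.
\end{equation}

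\textbf{Step 2: An injective bundle map.} Define $J_x:E_x\to\cH_+$ by $J_xv=(\phi_x+\phi_{-x})v$. By~\eqref{eq:compare} and reflection symmetry, $\|\cD(x)J_xv\|\lesssim h^2\|v\|$. Then~\eqref{eq:gap2} gives $\|J_xv-\Pi_xJ_xv\|\lesssim h\|v\|$, while $\|J_xv\|\ge\|v\|$ for small $h$. Hence $\Pi_xJ_x$ is injective. It is continuous in $x$ and unchanged by $x\mapsto-x$, so it defines a map of bundles over $\RP^{m-1}$.

\textbf{Step 3: Surjectivity.} Let $u\in\ker A(x)^*$ be a unit vector, and let $\chi_x(t)=\chi(h^{-2/3}|t-x|)$. We have
\[
 \sum_{a=1}^m\ell_a(x)^2=1-\langle x,\hat t\rangle^2+(1-\psi\rho)^2\langle x,\hat t\rangle^2\gtrsim\min\big\{1,|t-x|^2,|t+x|^2\big\},
\]
so~\eqref{eq:local} implies $\|u-\chi_xu-\chi_{-x}u\|\lesssim h^{1/3}$.

For $X\in\Psi$ and $k\in\R^m$, fact (P2) gives $\|[X,e^{i\langle k,t\rangle}]\|\le\|[X,\langle k,t\rangle]\|\lesssim h|k|$. Expanding $\chi_x$ as a Fourier integral then gives $\|[X,\chi_x]\|\lesssim h^{1/3}$. Write $\cD(x)=\sum_aX_a\ell_a(x)$ with $X_a\in\Psi$. By~\eqref{eq:local},
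\[
 \|\cD(x)\chi_xu\|=\Big\|\sum_{a=0}^m[X_a,\chi_x]\,\ell_a(x)u\Big\|\lesssim h^{4/3}.
\]
By~\eqref{eq:compare}, the same bound holds for $\cD^\flat(x)\chi_xu$. Then~\eqref{eq:flatgap} shows that $\|\chi_xu-\phi_xv\|\lesssim h^{1/3}$ for some $v$, which we may take in $E_x$ because $u$ is real. Since $u$ is even, we get $\|u-J_xv\|\lesssim h^{1/3}$. For small $h$, no unit vector in $\ker A(x)^*$ is therefore orthogonal to the range of $J_x$, so $\Pi_xJ_x$ is onto.
\end{proof}

\section{Reduction to Matrices}\label{sec:finite}

It remains to make the pencil finite-dimensional. Given any pencil $A$, define operators on $\cH=\cH_+\oplus\cH_-$ by
\[
 \cA_j=\begin{bmatrix}0&A_j\\A_j^*&0\end{bmatrix}\quad\text{and}\quad\gamma=\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
\]
The idea is to deform $A$ until it agrees with a Hurwitz--Radon pencil outside a finite-dimensional subspace.

\begin{lemma}\label{lem:truncate}
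Let $A$ be a good pencil between separable real Hilbert spaces whose cokernel bundle has finite rank. Suppose that $[\{\cA_j,\cA_k\},\cA_l]$ is compact for all $j,k,l$. Then some good pencil of matrices has the same cokernel bundle, up to isomorphism.
\end{lemma}

\begin{proof}
We may assume that $\cH$ is infinite-dimensional. We complexify in order to use facts about $C^*$-algebras, but all operators that we construct are real.

\textbf{Step 1: A Hurwitz--Radon pencil.} Modulo compact operators, the elements $\Delta_{jk}=\frac12\{\cA_j,\cA_k\}$ commute with $\gamma$, with each $\cA_l$, and with each other. We may thus view $\Delta$ as a continuous function on a compact space, with real symmetric matrices as values. For $x\neq0$ the operator $\cA(x)$ is Fredholm, so $x^T\Delta x=\cA(x)^2$ is positive and invertible modulo compacts. Hence $\Delta$ is positive definite. It follows that, modulo compacts, $\gamma$ and the $m$ elements $\sum_k(\Delta^{-1/2})_{jk}\cA_k$ are anticommuting self-adjoint involutions.

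We lift them to exactly anticommuting self-adjoint involutions $\cC_0=\gamma,\cC_1,\ldots,\cC_m$ on a subspace $\cH'$ of finite codimension. Suppose that $\cC_0,\ldots,\cC_{j-1}$ have been constructed. Compress a real self-adjoint representative $T$ of the next element to $\cH'$, and replace $T$ by $(T-\cC_kT\cC_k)/2$ for each $k<j$ in turn. These changes are compact, and they make $T$ anticommute with each $\cC_k$. Since $T^2-I$ is compact, $\ker T$ is finite-dimensional, and it is invariant under each $\cC_k$. Remove it from $\cH'$ and let $\cC_j=\operatorname{sign}(T)$. At the end, extend $\cC_1,\ldots,\cC_m$ by zero to $\cH$, and let $C_j:\cH_-\to\cH_+$ be the corresponding pencil.

For $s\in[0,1]$, consider the pencil $A^s=A+s(C-A)$. Modulo compacts, its matrix of half-anticommutators is $\Delta_s=((1-s)\Delta^{1/2}+sI)^2$. Its operators $G$ and $H$ are thus given, modulo compacts, by $\tr(\Delta_s)$ on $\cH_+$ and $2\Delta_s/\tr(\Delta_s)$ on $\cH_-^m$. So $A^s$ is good modulo compacts.

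\textbf{Step 2: Interpolation.} The convex hull of an approximate unit for the compact operators contains a quasicentral one \cite{Arv77}. We can therefore choose real finite-rank operators $0\preceq u_n\preceq I$ that commute with $\gamma$, converge strongly to $I$, and satisfy $\|[u_n,\cA_j]\|\to0$ and $\|[u_n,\cC_j]\|\to0$. We claim that, for large $n$, the pencil
\begin{equation}\label{eq:path}
 A+\lambda(I-u_n)(C-A)
\end{equation}
is good for every $\lambda\in[0,1]$.

If not, pass to a subsequence along which it fails to be good at $\lambda=\lambda_n$. We work in the $C^*$-algebra of bounded sequences of operators, modulo sequences that tend to zero in norm. There, $v=(\lambda_n(I-u_n))_n$ is a positive contraction that commutes with the constant sequences $\gamma,\cA_j,\cC_j$ and annihilates every constant compact operator. Let $\pi$ be an irreducible representation of the subalgebra generated by all of these elements. Then $\pi(v)$ is a scalar $s\in[0,1]$, so $\pi$ sends the pencil $A+v(C-A)$ to $\pi(A^s)$. If $s=0$, this image is good because $A$ is. If $s\neq0$, then $\pi$ annihilates the compact operators, and the image is good by Step~1.

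An element of a unital $C^*$-algebra is positive and invertible if it is so in every irreducible representation. Apply this first to $G$ and then to $H$ for the pencil $A+v(C-A)$, extending each by the identity on the other half of the space. Both are positive and invertible in the quotient. They are therefore positive and invertible in the $n$-th term for all large $n$, which is a contradiction.

\textbf{Step 3: Splitting.} Fix a large $n$. The path~\eqref{eq:path} shows that $A'=C+u_n(A-C)$ is good, and that $\coker(A')\cong\coker(A)$. Each $\cA_j'-\cC_j$ is self-adjoint and has finite rank. Since $\gamma,\cC_1,\ldots,\cC_m$ generate a finite-dimensional algebra, they have a non-zero finite-dimensional invariant subspace $\cF$ that contains $(\cH')^\perp$ and the range of every $\cA_j'-\cC_j$. The pencil $A'$ is the direct sum of its parts on $\cF$ and $\cF^\perp$. On $\cF^\perp$ we have $\cA'(x)^2=\cC(x)^2=|x|^2I$, so that part has no cokernel. The part on $\cF$ is the required pencil of matrices.
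\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bundle}]
Take the pencil~\eqref{eq:pencil} with $s=1$ and a fixed small $h$. By Lemmas~\ref{lem:positive} and~\ref{lem:coker}, it is good and has cokernel $E$. We check the remaining hypothesis of Lemma~\ref{lem:truncate}.

If $f_1(t)$ and $f_2(\xi)$ are bounded smooth scalar functions whose gradients tend to zero at infinity, then $[f_1,\Op(f_2)]$ is compact \cite{Cor75}. When $s=1$, the functions $\alpha_a$, $\beta_a$, $\ell_a(x)$, and the entries of $\Omega$ are all constant along rays outside a ball, so their quantizations commute modulo compacts. Since $\theta_0,\ldots,\theta_m$ anticommute, we get
\[
 \tfrac12\{\cD_j,\cD_k\}=\sum_{a=0}^m\Op(\theta_a)^2\,\ell_a(e_j)\ell_a(e_k)\quad\text{modulo compacts},
\]
and this commutes with every $\cD_l$ modulo compacts. The same is then true of $N$. Hence $\cA_j=N^{-1/2}\cD_j$ modulo compacts, and each $[\{\cA_j,\cA_k\},\cA_l]$ is compact. Lemma~\ref{lem:truncate} now completes the proof.
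\end{proof}

\begin{thebibliography}{DWW25}

\bibitem[Ada62]{Ada62} J.~F. Adams. Vector fields on spheres. \emph{Ann. of Math.}, 75:603--632, 1962.

\bibitem[Arv77]{Arv77} W.~Arveson. Notes on extensions of $C^*$-algebras. \emph{Duke Math. J.}, 44:329--355, 1977.

\bibitem[BDM06]{BDM06} M.~Bendersky, D.~M. Davis, and M.~Mahowald. Stable geometric dimension of vector bundles over even-dimensional real projective spaces. \emph{Trans. Amer. Math. Soc.}, 358, 2006.

\bibitem[BFJK94]{BFJK94} K.~Bhattacharya, N.~B. Firoozye, R.~D. James, and R.~V. Kohn. Restrictions on microstructure. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 124:843--878, 1994.

\bibitem[CH90]{CH90} A.~Connes and N.~Higson. D\'eformations, morphismes asymptotiques et $K$-th\'eorie bivariante. \emph{C. R. Acad. Sci. Paris S\'er. I Math.}, 311:101--106, 1990.

\bibitem[Cor75]{Cor75} H.~O. Cordes. On compactness of commutators of multiplications and convolutions, and boundedness of pseudodifferential operators. \emph{J. Funct. Anal.}, 18:115--131, 1975.

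\bibitem[DWW25]{DWW25} J.~Dastidar, T.~Weicht, and A.~S. Wein. Improving the threshold for finding rank-1 matrices in a subspace. arXiv:2504.17947, 2025.

\bibitem[GL69]{GL69} S.~Gitler and K.~Y. Lam. The generalized vector field problem and bilinear maps. \emph{Bol. Soc. Mat. Mexicana}, 14:65--69, 1969.

\bibitem[Hir59]{Hir59} M.~W. Hirsch. Immersions of manifolds. \emph{Trans. Amer. Math. Soc.}, 93:242--276, 1959.

\bibitem[JLP19]{JLP19} N.~Johnston, B.~Lovitz, and D.~Puzzuoli. The non-$m$-positive dimension of a positive linear map. \emph{Quantum}, 3:172, 2019.

\bibitem[JLV22]{JLV22} N.~Johnston, B.~Lovitz, and A.~Vijayaraghavan. Complete hierarchy of linear systems for certifying quantum entanglement of subspaces. \emph{Phys. Rev. A}, 106:062443, 2022.

\bibitem[Joh13]{Joh13} N.~Johnston. Non-positive-partial-transpose subspaces can be as large as any entangled subspace. \emph{Phys. Rev. A}, 87:064302, 2013.

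\bibitem[JP22]{JP22} N.~Johnston and L.~Pipes. Bounding real tensor optimizations via the numerical range. arXiv:2212.12811, 2022.

\bibitem[Lam67]{Lam67} K.~Y. Lam. Construction of nonsingular bilinear maps. \emph{Topology}, 6:423--426, 1967.

\bibitem[Lam79]{Lam79} K.~Y. Lam. $KO$-equivalences and existence of nonsingular bilinear maps. \emph{Pacific J. Math.}, 82(1), 1979.

\bibitem[Mil67]{Mil67} R.~J. Milgram. Immersing projective spaces. \emph{Ann. of Math.}, 85:473--482, 1967.

\bibitem[Par04]{Par04} K.~R. Parthasarathy. On the maximal dimension of a completely entangled subspace for finite level quantum systems. \emph{Proc. Indian Acad. Sci. Math. Sci.}, 114:365--374, 2004.

\bibitem[Sha00]{Sha00} D.~B. Shapiro. \emph{Compositions of Quadratic Forms}. de Gruyter, 2000.

\bibitem[Voi91]{Voi91} D.~Voiculescu. A note on quasi-diagonal $C^*$-algebras and homotopy. \emph{Duke Math. J.}, 62:267--271, 1991.

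\bibitem[Wit82]{Wit82} E.~Witten. Supersymmetry and Morse theory. \emph{J. Differential Geom.}, 17:661--692, 1982.

\bibitem[Zwo12]{Zwo12} M.~Zworski. \emph{Semiclassical Analysis}. American Mathematical Society, 2012.

\end{thebibliography}

\end{document}
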